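# Multi-Objective Multi-Agent Bandits: From Shared Estimates to Synchronized Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous multi-agent bandit, the network's estimate of an arm is limited by the agent who has pulled it least. Gossip algorithms therefore usually force the agents' pull counters to agree. The Pareto and Nash Social Welfare (NSW) algorithms of Wang and Xu do not: each agent explores by its own counters and randomizes independently. We ask whether the counters synchronize anyway. For the NSW rule, and for every rule that maximizes a common objective plus a UCB bonus, they do. With $K$ arms and common estimates, two agents' counters stay within $\mathcal O(\sqrt K\,T^{3/4})$ in expectation, even if an adversary chooses the estimates. This is tight in both $K$ and $T$, and the exponent $3/4$ already occurs with deterministic rewards. In the same model, uniform sampling from the optimistic Pareto front can drift apart by $\Omega(T)$. As a consequence of synchronization, agents who gossip nothing but mean estimates each attain regret $\tilde{\mathcal O}(\Lambda\sqrt{KT/N})$, plus a network term polylogarithmic in $T$, for every $\Lambda$-Lipschitz welfare function.

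## 1 Introduction

A multi-armed bandit learner keeps two statistics for each arm. The empirical mean says how good the arm appears, and the pull counter says how far that appearance can be trusted. Upper confidence bound (UCB) methods explore by adding a bonus computed from the counter.

With $N$ agents and heterogeneous rewards, these two statistics come apart. The value of an arm is the average of $N$ local means, and gossip lets each agent track the average of the local estimates. The accuracy of this average depends on everyone's counter. An agent who has pulled an arm often can be confident about an estimate that is still poor.

The usual remedy is to enforce agreement. Zhu et al. [2] exchange counters and make lagging agents catch up. Liu et al. [3] cycle through active sets, which neighbors intersect. Both mechanisms were designed for finding one best arm. With multiple objectives, the target is a Pareto front or a fair lottery, and independent sampling separates the counters even when all estimates agree.

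Wang and Xu [1] propose algorithms for this setting with no such mechanism, and the issue appears in both of their analyses. Their Pareto analysis derives a deviation bound for the network's smallest counter and applies it with the agent's own. Their NSW analysis pairs one agent's sampling probabilities with another's counters, obtains $T^{3/4}$ regret, and argues that this rate is unavoidable.

This raises two research questions. (1) If optimistic agents share only their estimates, how far apart can their counters drift? (2) Is the drift small enough for them to learn at the centralized rate?

### 1.1 Contributions

For the first question, we prove that optimism synchronizes the counters by itself (Theorem 1). The bound is uniform in time, allows arbitrary tie-breaking, and needs no concavity, smoothness in the lottery, or gap condition.

We show that the resulting rate $\sqrt K\,T^{3/4}$ is the exact worst case for the NSW rule (Theorem 2), while the worst case for the Pareto rule of [1] is linear (Theorem 3). Selecting from the front with a random reference point restores synchronization.

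For the second question, we show that the plain local-count radius already gives $\tilde{\mathcal O}(\sqrt T)$ regret. A modified radius gives every agent the benefit of all $N$ agents' samples, without counter messages, catch-up pulls or shared randomness (Theorem 4). The paper is purely theoretical. Appendix A.1 discusses earlier work.

## 2 Problem Formulation

We use the model of [1], with $N\ge2$ agents, $K\ge2$ arms, $D$ objectives and horizon $T$. When agent $i$ pulls arm $k$, it receives an independent sample in $[0,1]^D$ from a fixed distribution with mean $\mu_{i,k}$. The centered mean is $\mu_k=\frac1N\sum_i\mu_{i,k}$. We write $\mathcal P$ for the simplex over the arms.

In rounds $t\le K$, every agent pulls arm $t$. Let $n_{i,k}(t)$ and $\hat\mu_{i,k}(t)$ be the counter and empirical mean before round $t$, both initially zero. Let $\mathcal F_t$ be the history before round $t$. Agent $i$ acts on an $\mathcal F_t$-measurable estimate $y_i(t)\in[0,1]^{K\times D}$, formed in one of two ways.

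**Gossip.** In each round, each edge of a connected base graph is independently active with probability $q$. This gives a graph $\mathcal G_t$ and weights $W_t=I-\mathrm{Lap}(\mathcal G_t)/N$. Starting from $z_i(1)=0$,
$$z_i(t+1)=\sum_j[W_t]_{ij}z_j(t)+\hat\mu_i(t+1)-\hat\mu_i(t),$$
and $y_i(t)$ is $z_i(t)$ clipped entrywise to $[0,1]$. Put $\omega_t=\min\{1,\max_{i,j}\|z_i(t)-z_j(t)\|_\infty\}$, with the entrywise norm. Since $W_t$ is doubly stochastic, the $z_i(t)$ average to $\tilde\mu(t)=\frac1N\sum_i\hat\mu_i(t)$. Hence $\|y_i-y_j\|_\infty$ and $\|y_i-\tilde\mu\|_\infty$ are at most $\omega_t$.

**Exact consensus.** All agents receive the same matrix $y(t)$, which may be any function of the history. Here $\omega_t=0$. This model isolates the effect of the selection rule.

Our main quantity is the *counter discrepancy* of two fixed agents,
$$\mathrm{Disc}_T=\max_{K<t\le T}\|n_1(t)-n_2(t)\|_\infty .$$
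With $\lambda$ the algebraic connectivity of the base graph, set
$$\tau=\left\lceil \frac{N\log(8N^2)}{q\lambda}\right\rceil,\qquad L=\log(8N^2KDT^3).$$
The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Multi-Objective Pareto Setting

The Pareto gap of arm $k$ is $\Delta_k=\max_l\min_d(\mu_{l,d}-\mu_{k,d})$. The Pareto regret of agent $i$ is $\mathbb E\sum_t\Delta_{a_i^t}$, where $a_i^t$ is its arm in round $t$.

The *uniform Pareto rule* of [1] samples uniformly among the arms whose vectors $y_{i,k}(t)+\alpha_tn_{i,k}(t)^{-1/2}\mathbf 1$ are undominated, with $\alpha_t$ of order $\sqrt{\log t}$. Its radius also contains a constant common to all arms, which does not affect domination.

### 2.2 Nash Social Welfare Setting

Each agent $j$ has a known preference vector $w_j$ in the simplex of $\mathbb R^D$, and
$$\mathrm{NSW}(p,y)=\prod_{j=1}^N\sum_kp_k\,w_j^\top y_k .$$
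The *NSW rule*, as analyzed in [1], samples from a maximizer of $\mathrm{NSW}(p,y_i(t))+\alpha_t\sum_kp_kn_{i,k}(t)^{-1/2}$. The exploration factors $\alpha_t>0$ are an input.

More generally, let $F(p,y,\xi)$ be continuous in $p$, where $\xi$ is an optional random seed. We call $F$ a *$\Lambda$-Lipschitz welfare* if it varies by at most $\Lambda$ over $p\in\mathcal P$ and
$$|F(p,y,\xi)-F(p,y',\xi)|\le\Lambda\sum_kp_k\|y_k-y'_k\|_\infty .$$
Telescoping the product shows that NSW qualifies with $\Lambda=N$ [5]. Egalitarian welfare, which replaces the product by a minimum, qualifies with $\Lambda=1$.

## 3 Local-Count UCB

### 3.1 Methodology

A *bonus* is a positive, nonincreasing, convex function $b$ on the positive integers. Write $b_i^t=(b(n_{i,k}(t)))_{k\in[K]}$.

> **Algorithm 1: Local-Count UCB** (agent $i$, round $t>K$)
>
> **Input, common to all agents:** welfare $F$, seed distribution, bonus $b$, factors $\alpha_t>0$.
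>
> 1. Draw a fresh private seed $\xi$.
> 2. Choose $P_i^t(\xi)\in\arg\max_{p\in\mathcal P}\ F(p,y_i(t),\xi)+\alpha_t\langle p,b_i^t\rangle$.
> 3. Pull $a_i^t\sim P_i^t(\xi)$, independently of the other agents.

Ties may be broken in any measurable way. Let $p_i^t=\mathbb E_\xi P_i^t(\xi)$ be the law of $a_i^t$ given $\mathcal F_t$. The NSW rule is the case $F=\mathrm{NSW}$, $b(n)=n^{-1/2}$.

### 3.2 Analysis

Complete proofs are in Appendices A.2–A.4.

#### 3.2.1 Key Decomposition and Error Bounds

Fix a seed and add the optimality inequalities of agents $i$ and $j$, each tested at the other's choice. The welfare terms cancel up to $2\Lambda\omega_t$, so
$$\langle P_i^t(\xi)-P_j^t(\xi),\,b_i^t-b_j^t\rangle\ge-\varepsilon_t,\qquad \varepsilon_t=2\Lambda\omega_t/\alpha_t. \tag{1}$$
Averaging over $\xi$ gives the same inequality for $p_i^t-p_j^t$.

Inequality (1) does not make an agent catch up on each arm where it lags, because it constrains only a weighted sum over arms. We therefore use a potential whose increments have exactly those weights. For $m\le M$, define
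$$\psi(m,M)=b(m)+\sum_{s=m}^{M-1}\big(b(m)-b(s)\big).$$
Let $\Psi_t=\sum_k\psi(m_k,M_k)$, where $m_k\le M_k$ are the two agents' counters for arm $k$ before round $t$.

**Lemma 1 (Potential).** For every bonus, every pair of agents and every $\ell>0$, with probability at least $1-e^{-\ell}$,
$$\Psi_t\le Kb(1)(2+40\ell)+2\sum_{K<s<t}\varepsilon_s\qquad\text{for all }t>K.$$

The first term comes from independent sampling. The second comes from imperfect consensus, which gossip controls however the arms are chosen.

**Lemma 2 (Consensus).** Under gossip, $\sum_{t\le T}\omega_t\le20\tau NKL$ with probability at least $1-e^{-L}$.

#### 3.2.2 Discrepancy Bound

**Theorem 1 (Self-synchronization).** Run Algorithm 1 with $b(n)=n^{-1/2}$. For every pair $i,j$ and every $\ell>0$, with probability at least $1-e^{-\ell}$, all $t>K$ satisfy
$$\sum_{k=1}^K\frac{(n_{i,k}(t)-n_{j,k}(t))^2}{\max\{n_{i,k}(t),n_{j,k}(t)\}^{3/2}}\le8K(1+20\ell)+16\Lambda\sum_{K<s<t}\frac{\omega_s}{\alpha_s}.$$
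In particular:

- Under exact consensus, $\mathbb E\,\mathrm{Disc}_T\le13\sqrt K\,T^{3/4}$.
- Under gossip with $\alpha_t\ge\Lambda$, with probability at least $1-1/T$, all $i,j,k$ and $t\le T$ satisfy
$$|n_{i,k}-n_{j,k}|\le21\sqrt{\tau NKL}\,\max\{n_{i,k},n_{j,k}\}^{3/4}.$$

Sampling noise alone would suggest a discrepancy of order $\sqrt T$. The next theorem shows that optimism can amplify that noise to the full extent Theorem 1 allows.

**Theorem 2 (Tightness for the NSW rule).** Let the preferences be the coordinate vectors.

(a) Let $N=D=3$, $K\ge4$ and $T\ge CK^2$. Under exact consensus, there are estimates $y(t)$ and a factor $\alpha_t\equiv\alpha>0$ such that $\mathrm{Disc}_T\ge c\sqrt K\,T^{3/4}$ with probability at least $1/5$.

(b) Let $N=D=2$, $K=3$ and $T\ge C$. Under gossip, there are deterministic rewards and a factor $\alpha_t\equiv\alpha>0$ such that $\mathrm{Disc}_T\ge cT^{3/4}$ with probability at least $1/2$. For egalitarian welfare with $N=D=3$, the same holds with $\alpha=1/20$.

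**Theorem 3 (Linear drift for the uniform Pareto rule).** Let $K=4$, $D=2$, $T\ge C$, and let the factors satisfy $0<\alpha_t\le\sqrt T/100$. Under exact consensus, there are estimates $y(t)$ for which the uniform Pareto rule has $\mathbb E\,\mathrm{Disc}_T\ge cT$.

#### 3.2.3 Discussion and Comparison

The exponent $3/4$ has a simple explanation. Suppose two agents differ by one pull on a rarely used arm, which has weight $\eta$ in a lottery. Their valuations of that lottery differ by about $\eta$ until the arm is drawn, which takes about $1/\eta$ rounds. By then their frequently used counters differ by $1/\eta$, and the bonus pushes back with strength $T^{-3/2}/\eta$. The two effects balance at $1/\eta=T^{3/4}$.

The mechanisms of [2, 3] keep counters closer than this, but they use extra messages and constrain the choice of arm. Theorem 1 also differs from concentration around a deterministic allocation. For a single learner with $\tilde{\mathcal O}(\sqrt T)$ regret, Chen and Lu [9] show that the worst-case standard deviation of a counter is nearly linear in $T$. Theorem 1 says that agents with common estimates undergo any such fluctuations together.

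The lower bounds have two limitations. The NSW constructions use a small $\alpha$ depending on $T$, and we do not know the exact NSW exponent for constant $\alpha$. Theorem 3 uses adaptively chosen estimates, so it rules out an analogue of Theorem 1 but does not imply large regret on a fixed instance.

## 4 Local-Count UCB Gossip

### 4.1 Methodology

We now run Algorithm 1 under gossip with $\alpha_t=1$. The only message is $z_i(t)$. Unlike the NSW algorithm of [1], which gossips simulated scalar utilities, we gossip the reward vectors and apply the preferences afterward. We consider two bonuses:
$$b^{\rm plain}(n)=\Lambda\sqrt{\frac L{2n}},\qquad b^{\rm pooled}(n)=3\Lambda\left(\sqrt{\frac{L}{N(n+H)}}+\frac H{n+H}\right),$$
where $H=1300N^3K\tau L$. The first requires no knowledge of the graph or of $q$.

For the Pareto setting, we use the *reference-point welfare*
$$F(p,y,\xi)=\sum_kp_k\min_d(y_{k,d}-\xi_d),\qquad\xi\sim\mathrm{Unif}[0,1]^D,$$
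which is $1$-Lipschitz, so Section 3 applies. This rule still reaches the whole optimistic front. If the optimistic vector of arm $k$ is undominated and distinct from the others, then $k$ is the unique choice for all $\xi$ near $y_{i,k}(t)$.

The individual regret is
$$R_i=\mathbb E\sum_{t\le T}\Big[\max_pF(p,\mu,\xi)-F(P_i^t(\xi),\mu,\xi)\Big].$$
For NSW, $\sum_iR_i$ is the expected regret of [1]. For the reference-point welfare, $R_i$ bounds the Pareto regret from above, since each arm $k$ has an arm $l$ with $\mu_l\ge\mu_k+\Delta_k\mathbf 1$.

### 4.2 Analysis

The complete proof is in Appendix A.5.

#### 4.2.1 Key Decomposition and Error Bounds

With the plain bonus, the error of $\tilde\mu$ is covered by the agents' average bonus. An individual agent may fail to be optimistic, but these failures cancel in the sum over agents, and (1) controls the remaining cross terms.

The pooled bonus is asymptotically smaller by a factor of order $\sqrt N$, so the local errors must cancel. The $N$ sample sizes are chosen adaptively, and a union bound over their $T^N$ possible values would erase the gain. We instead compare $\tilde\mu_k$ with the average of every agent's first $m$ samples, where $m=\min_jn_{j,k}$. Synchronization shows that the remaining samples are too few to matter.

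#### 4.2.2 Regret Bound

**Theorem 4 (Regret without counter exchange).** Let $F$ be any $\Lambda$-Lipschitz welfare.

(a) With the plain bonus,
$$\frac1N\sum_iR_i\le3\Lambda\sqrt{KTL}+\mathcal O(\Lambda\tau NKL).$$

(b) With the pooled bonus, every agent satisfies
$$R_i\le12\Lambda\sqrt{KTL/N}+\mathcal O(\Lambda KHL).$$

(c) With the pooled bonus and the reference-point welfare, every agent's Pareto regret is also at most
$$\sum_{k:\Delta_k>0}\frac{576L}{N\Delta_k}+\mathcal O(KH).$$

#### 4.2.3 Discussion and Comparison

For NSW, the leading term of the global regret in (b) is $\tilde{\mathcal O}(N^{3/2}\sqrt{KT})$, compared with $\tilde{\mathcal O}(N^2KT^{3/4}/\sqrt q)$ in [1]. The $T^{3/4}$ there arises from sums that pair agent $i$'s probabilities with agent $j$'s counters. For $b(n)=n^{-1/2}$, rearranging (1) and using (4) below gives
$$\mathbb E\sum_{K<t\le T}\sum_k\frac{p^t_{i,k}}{\sqrt{n_{j,k}(t)}}\le4\sqrt{KT}+\mathbb E\sum_{K<t\le T}\varepsilon_t .$$
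Thus heterogeneity does not force that rate.

Over the class of $1$-Lipschitz welfares, the leading term in (b) is optimal up to $\mathcal O(\sqrt L)$. Indeed, a central learner making $NT$ pulls of a scalar bandit has worst-case regret $\Omega(\sqrt{KNT})$ [14]. For $D=1$, part (c) matches the order of the leading term in [3] without exchanging active sets, although our additive term is larger. We do not claim that the additive terms, or the dependence on $N$ for NSW specifically, are optimal.

## A Technical Appendices

### A.1 Related Work

**Multi-agent bandits.** The gossip estimator is that of Zhu et al. [2]. Random graphs are treated in [3, 4], and the weights $W_t$ come from [3], whose radius also has a term of order $1/n$. We know of no earlier bound on the discrepancy of counters that are left uncoordinated.

**Fair and multi-objective bandits.** The additive NSW bonus is due to Hossain et al. [5]. Centralized $\sqrt T$ regret for the Nash product appears in [5, 6], while the geometric mean has a different minimax rate [7]. Pareto UCB1 comes from [8], and [12] gives single-agent Pareto bounds in terms of objective-wise gaps. Our reference-point rule is a Chebyshev-type random scalarization in the spirit of [8, 13].

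**Stability of allocations.** The works [9, 10] study how counters vary across independent runs. Replicable bandits [11] share internal randomness across independent data sets, whereas our agents share estimates and randomize independently.

**Techniques.** Inequality (1) is the classical monotonicity of subgradients [15]. The sum in $\psi$ is a discrete Bregman divergence, a standard kind of Lyapunov function. What makes it work here is anchoring it at the smaller counter and adding $b(m)$. The inequality $e^{u-u^2}\le1+u$ is used as in [16].

### A.2 Discrepancy Bound for Local-Count UCB

**Proof of Lemma 1.** Write $h(m,s)=b(m)-b(s)$ and $\gamma_m=h(m,m+1)$. By convexity, $\gamma_m$ is nonincreasing. Define
$$\chi(m,M)=\sum_{s=m}^{M-1}h(m,s)^2\le b(1)\,\psi(m,M).$$
When at least one of the two agents pulls an arm, its pair $(m,M)$ makes one of three moves.

1. **To $(m,M+1)$.** Then $\psi$ increases by $h(m,M)$ and $\chi$ increases by $h(m,M)^2$.

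2. **To $(m+1,M)$, where $m<M$.** Then $\psi$ changes by $-(M-m)\gamma_m\le-h(m,M)$. Each $h(m,s)$ with $s>m$ drops by $\gamma_m$, so $\chi$ decreases by at most $2\gamma_m\psi(m,M)$. Moreover,
$$h(m,M)^2=\sum_{s=m}^{M-1}\gamma_s\big(h(m,s)+h(m,s+1)\big)\le2\gamma_m\psi(m,M). \tag{2}$$

3. **To $(m+1,M+1)$.** We have $h(m,s)-\gamma_m\le h(m+1,s+1)\le h(m,s)$. So $\psi$ does not increase, and $\chi$ decreases by at most $2\gamma_m\psi(m,M)$.

*Drift.* Let $g=b_j^t-b_i^t$ and $Z_t=g_{a_i^t}-g_{a_j^t}$. If the agents pull the same arm, it makes move 3 and $Z_t=0$. Otherwise two arms move. Each contributes $h(m,M)$ to $Z_t$ under move 1, and $-h(m,M)$ under move 2. Hence, using (1) for the last inequality,
$$\Psi_{t+1}-\Psi_t\le Z_t,\qquad\mathbb E[Z_t\mid\mathcal F_t]=\langle p_i^t-p_j^t,g\rangle\le\varepsilon_t .$$

*Quadratic variation.* Let $\Psi_t^*=\max_{K<s\le t}\Psi_s$, and consider one arm before round $t$. Each value of $m$ is left at most once, and $\sum_m\gamma_m\le b(1)$.

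By (2), the sum of $h(m,M)^2$ over moves of type 2 is at most $2b(1)\Psi_t^*$. Over moves of type 1, it is at most the final value of $\chi$ plus the total decrease of $\chi$, hence at most $3b(1)\Psi_t^*$. Summing over arms and using $(x+x')^2\le2x^2+2x'^2$ gives
$$\sum_{K<s<t}Z_s^2\le10Kb(1)\Psi_t^*. \tag{3}$$

*Concentration.* Put $\nu=1/(20Kb(1))$, so that $|\nu Z_s|\le1/2$. Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, the process
$$\exp\sum_{K<s<t}\big(\nu Z_s-\nu^2Z_s^2-\nu\varepsilon_s\big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$.

On this event, (3) and $\Psi_{K+1}=Kb(1)$ give
$$\Psi_t\le Kb(1)+\tfrac12\Psi_t^*+\sum_{K<s<t}\varepsilon_s+20Kb(1)\ell$$
for all $t$. The right side is nondecreasing in $t$, so it also bounds $\Psi_t^*$. Rearranging proves the lemma. ∎

**Proof of Lemma 2.** Laplacian eigenvalues lie in $[0,N]$, so $W_t^2\preceq W_t$. Therefore $\mathbb E\|W_tx\|^2\le(1-q\lambda/N)\|x\|^2$ for $x\perp\mathbf 1$. With $J=\mathbf 1\mathbf 1^\top/N$, a product $\Pi$ of $\tau$ consecutive weight matrices satisfies
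$$\mathbb E\|\Pi-J\|_F^2\le Ne^{-\tau q\lambda/N}\le\frac1{8N}.$$
By Markov's inequality, $\sqrt N\|\Pi-J\|_F\le1/2$ with probability at least $1/2$. In that case $\Pi$ at least halves the range of every vector. No stochastic matrix increases the range.

Divide time into blocks of $\tau$ rounds, padding the last block with rounds that have no pulls. For block $r$, define:

- $I_r$, the indicator of the halving event, which is independent of the past;
- $V_r$, the value of $\max_{i,j}\|z_i-z_j\|_\infty$ at the start of the block;
- $U_r$, the sum of $\max_i\|\hat\mu_i(t+1)-\hat\mu_i(t)\|_\infty$ over the block.

An $n$-th sample changes a mean by at most $1/n$, so $U=\sum_rU_r\le NK\log(eT)\le NKL$. Since $V_1=0$ and $V_{r+1}\le(1-I_r/2)V_r+2U_r$, we have $\sum_rI_rV_r\le4U$.

Let $v_r=\min\{1,V_r\}$. Given the past, $\mathbb E\,e^{-I_rv_r}\le1-(1-e^{-v_r})/2\le e^{-v_r/4}$. Markov's inequality applied to $\exp\sum_r(v_r/4-I_rv_r)$ shows that $\sum_rv_r\le16U+4L$ with probability at least $1-e^{-L}$.

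Within block $r$ we have $\omega_t\le v_r+2U_r$. Hence $\sum_t\omega_t\le\tau(18U+4L)\le20\tau NKL$. ∎

**Proof of Theorem 1.** Since $b(m)\ge h(m,M)$, every bonus satisfies $\psi(m,M)\ge\sum_{s=m}^Mh(m,s)$. For $b(n)=n^{-1/2}$ we have $h(m,s)\ge(s-m)/(2M^{3/2})$, so
$$\psi(m,M)\ge\frac{(M-m)^2}{4M^{3/2}}.$$
Lemma 1 now gives the main inequality.

Under exact consensus, integrating its tail gives $\mathbb E\,\mathrm{Disc}_T^2\le168KT^{3/2}$. Under gossip, take $\ell=L$, apply Lemma 2, and use a union bound over pairs. The right side is then at most $168KL+320\tau NKL\le21^2\tau NKL$. ∎

### A.3 Lower Bounds for the NSW Rule

Throughout this section, $b(n)=n^{-1/2}$. We use the following limit principle. Let $G$ and $g$ be continuous on $\mathcal P$, and suppose $g$ has a unique maximizer $p^\circ$ on $Q=\arg\max G$. Then all maximizers of $G+\alpha g+\mathcal O(\alpha^2)$ converge to $p^\circ$ as $\alpha\downarrow0$. Indeed, comparison with $p^\circ$ shows that every limit point lies in $Q$ and has $g$-value at least $g(p^\circ)$.

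For fixed $T$ there are finitely many action histories. It therefore suffices to analyze the limiting choices, provided they are unique, and then take $\alpha$ small.

**Proof of Theorem 2(a).** For a set of arms $S$ and vectors $v,v'\in[-1,1]^S$, put
$$y_k=\tfrac14\,(2+v_k,\ 2+v'_k,\ 2-v_k-v'_k)\quad(k\in S),\qquad y_k=0\quad(k\notin S).$$
Let $Q$ be the set of lotteries on $S$ with $\langle v,p\rangle=\langle v',p\rangle=0$. If $Q$ is nonempty, the AM–GM inequality shows that it is exactly the set of NSW maximizers. We say that this estimate *offers* $Q$. In the limit, agent $i$ maximizes $\langle p,b_i^t\rangle$ over $Q$.

*Phase 1.* Form $B=\lfloor K/2\rfloor-1$ disjoint pairs from arms $3,\dots,K$. Offer the uniform lottery on each pair once. Call a pair *split* if agents 1 and 2 draw different arms. With probability at least $1/2$, at least $B'=\lceil B/2\rceil\ge K/10$ pairs are split. Assume this happens.

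*Phase 2.* Offer arm 1 alone, and then arm 2 alone, until their counters equal $n=\lceil T/4\rceil$.

*Phase 3.* Set $r=\lfloor\sqrt{B'}\,T^{3/4}/8\rfloor$ and $\eta=16r/T^{3/2}$. Label a split pair $(x,x')$ so that agent 1 has counters $(1,2)$ and agent 2 has $(2,1)$. Offer the segment between
$$(1-\eta)e_1+\eta e_x\qquad\text{and}\qquad(1-\eta)e_2+\eta e_{x'},$$
which is cut out by $(1-\eta)p_x=\eta p_1$ and $(1-\eta)p_{x'}=\eta p_2$. Whenever either agent draws $x$ or $x'$, move to a fresh split pair. Stop after $r$ rounds, or once $B'$ pairs are used up. For $T\ge CK^2$, we have $\eta<1$ and all phases end before round $T$.

During Phase 3, an agent's bonuses for arms 1 and 2 differ by at most
$$\frac r{2n^{3/2}}\le\frac\eta4<\eta\big(b(1)-b(2)\big).$$
So agent 1 strictly prefers the first endpoint, and agent 2 strictly prefers the second.

The expected number of pairs used up is at most $2\eta r\le B'/2$. With probability at least $1/2$, fewer than $B'$ are used up. In that case agent 1 pulls arm 1 at least $r-B'\ge c\sqrt K\,T^{3/4}$ times in Phase 3, while agent 2 never does. The limiting success probability is at least $1/4$. ∎

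**Proof of Theorem 2(b).** All agents receive the same deterministic rewards, so $y_i(t)=\mu$ for $t>3$.

*The instance.* Put $\eta=T^{-3/4}$, $s(p)=1-5p_3$ and $v(p)=p_1-\eta s(p)$. The zero set of $v$ in $\mathcal P$ is the segment between
$$A=(\eta,1-\eta,0)\qquad\text{and}\qquad B=(0,\tfrac45,\tfrac15),$$
with $s(A)=1$ and $s(B)=0$. Take $\theta$ within $1/T$ of $(5T)^{-1/2}-\eta$. Define the rewards through the two utilities
$$u_\pm(p)=\tfrac14\big(2+4\alpha\theta s(p)\pm v(p)\big).$$
These are linear on $\mathcal P$ and lie in $[0,1]$. Then $\mathrm{NSW}=\frac14-\frac{v^2}{16}+\alpha\theta s+\mathcal O(\alpha^2)$.

In the limit, an agent with counters $(x_1,x_2,x_3)$ plays $A$ if
$$g=\theta+\eta b(x_1)+(\tfrac15-\eta)b(x_2)-\tfrac15b(x_3)$$
is positive, and plays $B$ if it is negative. Choose $\theta$ outside a countable set, so that $g$ never vanishes. Write $g_0(x_2,x_3)$ for the value of $g$ at $x_1=1$. It decreases in $x_2$ and increases in $x_3$. Also,
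$$g_0(4t/5,\,t/5)=(5T)^{-1/2}-(1+o(1))(20t)^{-1/2},$$
which changes sign near $t=T/4$.

*The first rare draw.* Sample each agent's sequences of draws from $A$ and from $B$ in advance. With probability $1-o(1)$, the following hold for agents 1 and 2:

- The first arm 1 in the $A$-sequence has index between $T^{0.7}$ and $T^{0.8}$.
- In every prefix of the $B$-sequence of length at most $T$, the number of draws of arm 3 is within $T^{0.55}$ of its mean.

Work on this event. Let $\sigma_i$ be the round in which agent $i$ pulls arm 1 for the second time.

For $t\le\sigma_i$, we have $x_3\le t/5+\mathcal O(T^{0.55})$ and $x_2\ge4t/5-\mathcal O(T^{0.55})$. Thus $g_0<0$ whenever also $T^{0.6}\le t\le T/5$. The agent therefore plays $A$ at most $T^{0.6}$ times by round $\min\{\sigma_i,T/5\}$, which forces $\sigma_i>T/5$.

For $t\le\sigma_i$, we also have $(x_2,x_3)=(4t/5,t/5)+\mathcal O(T^{0.8})$. If $\sigma_i>T/3$, then $g_0>0$ throughout $[0.3T,T/3]$. That would give more than $T^{0.8}$ plays of $A$ before $\sigma_i$, so $\sigma_i\le T/3$.

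*Separation.* Consider the points within $\mathcal O(T^{0.8})$ of $\{(4t/5,t/5):T/6\le t\le T/2\}$. On this convex region, $\|\nabla g_0\|_1\le CT^{-3/2}$. The derivative of $g_0$ along $(4/5,1/5)$ is $(\sqrt5/20+o(1))\,t^{-3/2}$.

A positive $g_0$ triggers $A$, which lowers $g_0$ unless arm 1 is drawn. Hence $g_0\le CT^{-3/2}$ for $T/5\le t\le\sigma_i$.

Let $\sigma=\min\{\sigma_1,\sigma_2\}$, say $\sigma=\sigma_1$, and let $r=\lfloor c_1T^{3/4}\rfloor$ for a small constant $c_1$. The probability that agent 2 also draws arm 1 by round $\sigma+r$ is at most $T\eta^2+r\eta\le c_1+o(1)$. Exclude this event, so that agent 2 keeps $g_0\le CT^{-3/2}$.

At round $\sigma$, agent 1 has $0<g_0\le CT^{-3/2}$. In each of the next $r$ rounds it has $g\le C(r+1)T^{-3/2}-\eta/4<0$, so it plays $B$. Its counters $(x_2,x_3)$ advance by $r(4/5,1/5)+\mathcal O(T^{0.55})$, which raises its $g_0$ to at least $crT^{-3/2}$.

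By the gradient bound, the two agents' counters now differ by $\Omega(r)$. The limiting success probability is at least $1-c_1-o(1)>1/2$.

*Egalitarian welfare.* With $\alpha=1/20$, use the three utilities $\frac12+\alpha\theta s+\frac s{10}$ and $\frac12+\alpha\theta s\pm\frac v{10}$. The agent maximizes
$$\tfrac12+\alpha\big(\theta s+\langle p,b_i^t\rangle\big)-\tfrac1{10}\max\{-s,|v|\}.$$
If $s\ge0$, moving $p$ to $B+s(A-B)$ removes the penalty and loses at most $\alpha|v|$. If $s<0$, moving $p$ to $B$ removes the penalty and loses at most $\alpha(|v|+|s|/5+|\theta s|)$. Off the segment, these losses are strictly smaller than the penalty. So the agent chooses $A$ or $B$ by the sign of $g$, and the same analysis applies. ∎

### A.4 Lower Bound for the Uniform Pareto Rule

**Proof of Theorem 3.** Let $b(n)=n^{-1/2}$. First give all arms the same estimate. The optimistic front then consists of the least-pulled arms, so after $4n$ rounds every counter equals $n=\lfloor T/5\rfloor$. We use $r=\lfloor n/10\rfloor$ further rounds.

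Let $\delta=n_1(t)-n_2(t)$, and relabel the arms in each round so that $\delta_1\ge\dots\ge\delta_4$. Since the entries sum to zero, $\rho=\delta_1-\delta_4\ge\|\delta\|_\infty$.

*Separating the fronts.* Suppose $\delta_k-\delta_l\ge\rho/3>0$. All counters lie in $[n,1.1n]$. With $\kappa=n^{-3/2}/2$, the mean value theorem gives, for every arm $x$,
$$|b(n_{2,x})-b(n_{1,x})-\kappa\delta_x|\le0.15\,\kappa\rho.$$
Since $1/3>0.3$, there is a $\theta$ with
$$\alpha_t\big(b(n_{1,k})-b(n_{1,l})\big)<\theta<\alpha_t\big(b(n_{2,k})-b(n_{2,l})\big).$$
All scaled bonuses, and hence $|\theta|$, are below $0.03$.

Set $y_k=(0.5,0.6)$ and $y_l=(0.5+\theta,0.4)$. Then $k$ dominates $l$ for agent 2, while the two arms are incomparable for agent 1. The other two arms can be included in both fronts by placing them at $(0.2,0.9)$ and $(0.9,0.2)$. Either can instead be excluded by placing it at $(0,0)$.

*A potential with positive drift.* Let $\Phi=4\delta_1+\delta_2-\delta_3-4\delta_4$. By the rearrangement inequality, relabeling after a round can only increase this expression. It therefore suffices to compute its drift with the current labels. One of the following cases applies.

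- **$\rho=0$.** Give both agents the same two-arm front. With probability $1/2$, $\Phi$ becomes $8$.
- **$\delta_2-\delta_3\ge\rho/3>0$.** Give agents 1 and 2 the fronts $\{2,3,4\}$ and $\{2,4\}$. The drift of $\delta$ is $(0,-\frac16,\frac13,-\frac16)$, so that of $\Phi$ is at least $\frac16$.
- **$\delta_1-\delta_2\ge\rho/3>0$.** Give them the fronts $\{1,2,3,4\}$ and $\{1,3,4\}$. The drift of $\delta$ is $(-\frac1{12},\frac14,-\frac1{12},-\frac1{12})$, so that of $\Phi$ is at least $\frac13$.
- **$\delta_3-\delta_4\ge\rho/3>0$.** Exchange the agents. This preserves $\Phi$ and gives the previous case.

After $r$ rounds, $\mathbb E\Phi\ge r/6$. Since $\Phi\le10\|\delta\|_\infty$, we obtain $\mathbb E\,\mathrm{Disc}_T\ge r/60$. ∎

### A.5 Regret Bound for Local-Count UCB Gossip

Sample all reward sequences in advance, and let $\bar X_{j,k}(n)$ be the mean of agent $j$'s first $n$ samples of arm $k$. Consider the following inequalities, for all $j,k$ and $1\le m\le n\le T$:
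$$\|\bar X_{j,k}(n)-\mu_{j,k}\|_\infty\le\sqrt{\frac L{2n}},\qquad\Big\|\frac1N\sum_j\bar X_{j,k}(m)-\mu_k\Big\|_\infty\le\sqrt{\frac L{2Nm}},$$
$$\|\bar X_{j,k}(n)-\bar X_{j,k}(m)\|_\infty\le\sqrt{\frac L2\Big(\frac1m-\frac1n\Big)}.$$
By Hoeffding's inequality, each coordinate of each inequality fails with probability at most $2e^{-L}$. For the third, note that the squared weights of the samples sum to $1/m-1/n$.

Let $\mathcal E$ be the event that these inequalities hold, together with Lemma 2 and with Lemma 1 for all pairs at $\ell=L$. Then $\mathbb P(\mathcal E^c)\le8N^2KDT^2e^{-L}=1/T$. In particular, $\mathbb E\sum_t\omega_t\le20\tau NKL+1$.

The confidence conditions used in round $t$ below are $\mathcal F_t$-measurable and hold on $\mathcal E$. The first $K$ rounds and the rounds where these conditions fail cost each agent at most $\Lambda(K+1)$ in expectation. We also use
$$\mathbb E\sum_{K<t\le T}\langle p_i^t,b_i^t\rangle\le\mathbb E\sum_k\sum_{n=1}^{n_{i,k}(T+1)}b(n),\qquad\sum_k\sum_{n=1}^{n_{i,k}(T+1)}n^{-1/2}\le2\sqrt{KT}. \tag{4}$$

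**Proof of Theorem 4(a).** Drop the index $t$ and put $\bar b=\frac1N\sum_jb_j$. The first Hoeffding bound gives $\Lambda\|\tilde\mu_k-\mu_k\|_\infty\le\bar b_k$. Therefore
$$|F(p,y_i,\xi)-F(p,\mu,\xi)|\le\langle p,\bar b\rangle+\Lambda\omega\qquad\text{for all }p.$$
All seeds have the same law, so we may evaluate every agent's expected regret at the same $\xi$. Let $p^*$ maximize $F(\cdot,\mu,\xi)$. Optimality of $P_i$ gives
$$F(p^*,\mu,\xi)-F(P_i,\mu,\xi)\le\langle p^*,\bar b-b_i\rangle+\langle P_i,\bar b+b_i\rangle+2\Lambda\omega .$$
The first term sums to zero over $i$. By (1),
$$\sum_i\langle P_i,\bar b-b_i\rangle=-\frac1{2N}\sum_{i,j}\langle P_i-P_j,b_i-b_j\rangle\le N\Lambda\omega .$$
So the total expected regret of the round is at most $2\sum_i\langle p_i,b_i\rangle+3N\Lambda\omega$. Summing over rounds with (4) proves the claim, since $2\sqrt2<3$. ∎

**Proof of Theorem 4(b).** Here $b(1)\le6\Lambda$. On $\mathcal E$, every pair of agents satisfies
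$$\Psi_t\le252\Lambda KL+80\Lambda\tau NKL\le\frac{\Lambda H}{6N^2}.$$
Fix $t$ and $k$, and let $m$ and $M$ be the smallest and largest counters of arm $k$ in the network. The second summand of the bonus gives $h(m,s)\ge3\Lambda H(s-m)/(M+H)^2$ for $m\le s\le M$. Hence
$$\frac{3\Lambda H(M-m)^2}{2(M+H)^2}\le\psi(m,M)\le\frac{\Lambda H}{6N^2},\qquad\text{so}\qquad M-m\le\frac{M+H}{3N}.$$
In particular, $M+H\le\frac32(m+H)$.

If $m\le H$, then $M+H\le3H$, and so $b(M)\ge\Lambda\ge\Lambda\|\tilde\mu_k-\mu_k\|_\infty$.

If $m>H$, then $M+H\le3m$, and so $1/m-1/M\le1/(Nm)$. The second and third Hoeffding bounds give
$$\|\tilde\mu_k-\mu_k\|_\infty\le2\sqrt{\frac L{2Nm}}\le\sqrt{\frac{6L}{N(M+H)}}\le\frac{b(M)}\Lambda .$$

In both cases, $\Lambda\|\tilde\mu_k-\mu_k\|_\infty\le b(n_{i,k})$ for every agent $i$. Thus $|F(p,y_i,\xi)-F(p,\mu,\xi)|\le\langle p,b_i\rangle+\Lambda\omega$ for all $p$, and optimality of $P_i$ yields
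$$F(p^*,\mu,\xi)-F(P_i,\mu,\xi)\le2\langle P_i,b_i\rangle+2\Lambda\omega. \tag{5}$$
Summing over rounds with (4), and using $\sum_{n\le T}H/(n+H)\le HL$, proves the claim. ∎

**Proof of Theorem 4(c).** The objective is linear in $p$, so the pulled arm $k$ is itself a maximizer. Applying (5) to it gives $\Delta_k\le2b(n_{i,k})+2\omega_t$.

Pulls with $b(n_{i,k})\le\Delta_k/4$ therefore cost at most $4\sum_t\omega_t$ in total. For $\Delta_k>0$, the reverse inequality $b(n)>\Delta_k/4$ requires
$$n<\max\left\{\frac{576L}{N\Delta_k^2},\ \frac{24H}{\Delta_k}\right\}.$$
The remaining pulls of arm $k$ thus cost at most $576L/(N\Delta_k)+24H$. Summing over arms completes the proof. ∎
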